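# Alphabetic Coding under Siege: A Complexity Threshold at θ = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Baer's alphabetic siege problem, one of $n$ ordered messages must be identified by comparisons before a memoryless deadline. This means maximizing $\sum_i w(i)\theta^{l(i)}$ over alphabetic trees, for a fixed $\theta\in(0,1)$. The known dynamic program is cubic, and the methods of Knuth and of Hu and Tucker fail. For $1/2<\theta<1$, the range in which Rényi entropy bounds the optimum, we give an exact algorithm using $O(n^2)$ arithmetic operations. For rational $\theta$ in this range and integer weights, the problem is subquadratically equivalent to $(\max,+)$-convolution. Recent convolution algorithms therefore solve it in truly subquadratic time, up to a factor polynomial in the bit length of the weights. We also prove unconditional lower bounds for decomposable dynamic programs, a class containing both the cubic and the quadratic algorithm. Such programs need $\Omega(n^2)$ operations when $1/2<\theta<1$ and $\Omega(n^3/\log^3 n)$ when $\theta\le 1/2$. For unrestricted algorithms and rational $\theta\le1/2$, we give reductions from weighted clique and from orthogonal vectors.

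## I. Introduction

A commander must learn a message by asking yes-or-no questions, and each question may turn out to be the last. Baer [1] formalized this story of Rényi's. If the channel survives each question with probability $\theta$, a code with lengths $l(i)$ succeeds with probability $\sum_i p(i)\theta^{l(i)}$. When any question is allowed, a variant of Huffman's algorithm finds the best code.

When every question must be a comparison with a threshold, the code is alphabetic, and much less is known. For expected length, the cubic dynamic program of Gilbert and Moore [3] was improved to $O(n^2)$ by Knuth [4] and to $O(n\log n)$ by the method of Hu and Tucker [5]. The latter also handles growing exponential costs [6]. Baer [1], [2] adapted the cubic program to $\theta<1$ and showed by example that both improvements break down. A recent survey still reports the cubic bound [7].

This leaves open whether cubic time is necessary. We show that the answer depends on $\theta$. Above $1/2$ there is a quadratic algorithm. At and below $1/2$, the cubic program is optimal, up to logarithmic factors, among decomposable dynamic programs. The harder range is the one in which the nonalphabetic problem is trivial, being solved by a unary code.

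Section II defines the models and states the results. Section III bounds the codeword lengths of optimal codes, and Section IV derives the algorithm. Sections V and VI construct hard sources on each side of the threshold. Section VII uses them to bound the size of dynamic programs, and Section VIII discusses related work.

## II. Formalizing the Problem

Items $1,\dots,n$ have positive weights $w(i)$. An *alphabetic tree* is a full binary tree with these items as its leaves, in order. If item $i$ has depth $l(i)$, the *value* of the tree is $\sum_i w(i)\theta^{l(i)}$. The *siege problem* is to find a tree of maximum value $W(w)$.

For a node $x$, let $\mathrm{val}(x)$ be the value of its subtree, with depths measured from $x$. A node $x=(x',x'')$ thus satisfies $\mathrm{val}(x)=\theta(\mathrm{val}(x')+\mathrm{val}(x''))$. The recurrence of [1] is
$$W_{j,k}=\theta\max_{j\le s<k}\,[W_{j,s}+W_{s+1,k}].\tag{1}$$

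Implied constants may depend on $\theta$ unless stated otherwise. For $\theta>1/2$ we write $\alpha=1/\log_2(2\theta)$. This is the order of the Rényi entropy in Campbell's coding bounds [8].

**Theorem 1.** *For $1/2<\theta<1$, an optimal tree can be found with $2^{O(\alpha)}n^2$ arithmetic operations and comparisons. The constant in the exponent is absolute.*

A *decomposable program* is a circuit with inputs $w(1),\dots,w(n)$. Each gate does one of three things:

- multiply an earlier result by a positive constant;
- take the maximum of two earlier results;
- add two earlier results that are computed from disjoint sets of inputs.

Recurrence (1) is such a program. We also allow the program to be chosen with free knowledge of every weight to within a factor of two. A *box* is a set $\prod_i[v(i),2v(i)]$ with all $v(i)>0$. Let $S_\theta(n)$ be the least $s$ such that, on every box of dimension at most $n$, some decomposable program with at most $s$ gates computes $W$.

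**Theorem 2.** *For every real $\theta\in(1/2,1)$, $S_\theta(n)=\Theta(n^2)$. For every real $\theta\in(0,1/2]$, $S_\theta(n)$ is $\Omega(n^3/\log^3n)$ and $O(n^3)$.*

For unrestricted algorithms, call an exponent $\gamma\ge1$ *admissible* for a problem if inputs of $n$ integers with $B$ bits each can be solved deterministically in time $n^\gamma(B+\log n)^{O(1)}$. The $(\max,+)$-*convolution* of two arrays $a,b$ has entries $\max_{i+j=k}(a_i+b_j)$.

**Theorem 3.** *Fix a rational $\theta\in(1/2,1)$.*

*(a) Every exponent admissible for $(\max,+)$-convolution is admissible for the siege problem.*

*(b) If $\gamma$ is admissible for the siege problem, then $1+\gamma/2$ is admissible for $(\max,+)$-convolution.*

Alman and Vassilevska Williams [9] gave the first truly subquadratic convolution algorithm. The exponent $1.834$ is admissible by [10, Lemma 3.9], which rests on an algorithm of Liu. Part (a) transfers this exponent to the siege problem. By part (b), an algorithm as fast as Hu and Tucker's would give convolution the exponent $3/2$.

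**Theorem 4.** *Fix a rational $\theta\in(0,1/2]$, and let $\gamma$ be admissible for the siege problem.*

*(a) For every fixed $k$, the maximum weight of a $3k$-clique in an $N$-vertex graph with polynomially bounded integer edge weights can be computed in time $N^{\gamma k+O(1)}$. The additive constant in the exponent does not depend on $k$.*

*(b) Whether two lists of $m$ vectors in $\{0,1\}^d$ contain an orthogonal pair can be decided in time $m^\gamma(d+\log m)^{O(1)}$.*

## III. Bounds on Optimal Codeword Lengths

In Sections III–V we assume $1/2<\theta<1$. Two nodes are *neighbors* if they have the same depth and their intervals of items are adjacent. A run of consecutive neighbors can be replaced by equally many trees on the same items, in order. In an optimal tree, such a replacement cannot increase the sum of their values.

**Lemma 1.** *The following hold in an optimal tree.*

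*(a) If $x$ and $x'$ are neighbors, every child of $x$ has value at most $\mathrm{val}(x')$, unless it is a leaf adjacent to $x'$.*

*(b) If $x_0,\dots,x_r$ are consecutive neighbors, $r\ge2$, and $x_r$ is internal, then $\mathrm{val}(x_r)\le\theta(\mathrm{val}(x_0)+\mathrm{val}(x_1))$.*

*Proof.* For (a), assume by symmetry that $x=(a,b)$ lies to the left of $x'$. Replacing $x,x'$ by $a,(b,x')$ changes the sum by $(1-\theta)(\mathrm{val}(a)-\mathrm{val}(x'))$. If $b=(b_1,b_2)$, replacing them by $(a,b_1),(b_2,x')$ changes it by $(1-\theta)(\mathrm{val}(b)-\mathrm{val}(x'))$.

For (b), join $x_0$ and $x_1$, and replace $x_r$ by its two children. The change is $(1-\theta)(\mathrm{val}(x_r)/\theta-\mathrm{val}(x_0)-\mathrm{val}(x_1))$. None of these changes can be positive. ∎

**Lemma 2.** *In an optimal tree, the ancestor $t\ge1$ levels above item $i$ has value at least $\theta^2(2\theta)^{\lfloor(t-1)/2\rfloor}w(i)$.*

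*Proof.* Let $a_t$ be this value. We have $a_1\ge\theta w(i)$ and $a_2\ge\theta^2w(i)$. For $t\ge1$, ancestor $t$ is internal, so by Lemma 1(a) the sibling of ancestor $t+1$ has value at least $a_t$. Hence $a_{t+2}\ge\theta(a_{t+1}+a_t)$. The claimed bound is nondecreasing in $t$, so it follows by induction. ∎

Put $c=\lceil12\alpha\rceil+3$. The next lemma says that a nearly heaviest item of any interval has a nearly shortest codeword within that interval.

**Lemma 3.** *Let $I$ be an interval of items with largest weight $M$, and let $i\in I$ satisfy $w(i)\ge M/4$. In every optimal tree, $l(i)\le\min_{j\in I}l(j)+c$.*

*Proof.* Let $j\in I$ have the minimum depth $d$. We may assume $l(i)\ge d+2$ and, by symmetry, $j<i$. The depth-$d$ ancestors of items $j,\dots,i$ are consecutive neighbors $x_0=j,x_1,\dots,x_r$.

If $r=1$, the child of $x_1$ containing $i$ is internal. By Lemma 1(a), its value is at most $w(j)\le M$.

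If $r\ge2$, all items below $x_1$ belong to $I$. Either $x_1$ is a leaf, or each of its children is a leaf or has value at most $w(j)$. Thus $\mathrm{val}(x_1)\le2M$, and Lemma 1(b) gives $\mathrm{val}(x_r)\le3M$.

In both cases, an ancestor $t\ge l(i)-d-1$ levels above $i$ has value at most $12w(i)$. Lemma 2 gives $(2\theta)^{\lfloor(t-1)/2\rfloor}\le48<2^6$. Therefore $t<12\alpha+2$ and $l(i)-d\le c$. ∎

## IV. A Quadratic Algorithm

Fix a box containing $w$, with lower corner $v$. An algorithm that is given $w$ takes $v=w$.

We define *valleys* recursively, starting with the whole sequence. The *pivots* of a valley $V$ are its items with $v(i)>\frac12\max_{j\in V}v(j)$. The maximal nonempty intervals of $V$ that contain no pivot are its child valleys. For example, the weights $(8,1,9,6,2)$ have pivots $8,9,6$ and child valleys $(1)$ and $(2)$. There are at most $n$ valleys.

A *cell* is an interval $[a2^{-t},(a+1)2^{-t})$ with $a,t\in\mathbb Z$. Item $i$ placed in this cell is worth $w(i)\theta^t$. Alphabetic trees are exactly the tilings of $[0,1)$ by $n$ cells assigned to the items in order.

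Let $Q=2^c$. An $(r,k)$-*layout* of an interval $I$ of items is a tiling of $[r,r+k)$ by cells of length at most $Q$, assigned to the items of $I$ in order. Here $r$ and $k$ are integers with $1\le k\le Q|I|$. Translation by $Q$ preserves layouts, so $r$ matters only modulo $Q$. A *table* for $I$ is indexed by these pairs $(r,k)$. Unspecified and out-of-range entries are $-\infty$.

**Procedure for Finding an Optimal Code**

Process each valley $V$ after its children.

1. Give each pivot $i$ the table with entries $\theta^{-s}w(i)$ at $(r,2^s)$, for $0\le s\le c$ and $2^s\mid r$.
2. Form the ordered product $G_V$ of the pivot tables and the tables $F_{V'}$ of the child valleys, using the associative operation
$$(A\circ A')(r,k)=\max_{k_1+k_2=k}\,[A(r,k_1)+A'(r+k_1,k_2)].\tag{2}$$
3. For $k=Q|V|,\dots,1$ and every $r$, set
$$F_V(r,k)=\max\{G_V(r,k),\ \theta F_V(2r,2k)\}.\tag{3}$$

Return $F_{\{1,\dots,n\}}(0,1)$, and recover the tree by tracing the maxima backward.

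*Proof of Theorem 1 and of the upper bounds in Theorem 2.* Every finite entry is the value of a layout, since (2) concatenates layouts and (3) shrinks one by a factor of two. The returned value is therefore at most $W(w)$.

For the converse, fix an optimal tree, viewed as a tiling. Let $d$ be its minimum depth on a valley $V$. We claim the following. If stretching the tiling by $2^e$, for an integer $e\le d+c$, takes the cells of $V$ to an interval $[r,r+k)$ with integer endpoints, then $F_V(r,k)$ is at least the value of those stretched cells.

We use induction on valleys and, within a valley, downward induction on $e$. Consider first $e=d+c$. By Lemma 3, every pivot of $V$ has depth at most $e$, so its stretched cell has integer endpoints. Each child valley then has integer endpoints too, and its minimum depth is at least $d$. The claim follows from (2) and the claim for the children. For $e<d+c$, the endpoints remain integers at scale $e+1$, and the second term of (3) applies. Taking the whole sequence and $e=0$ proves correctness.

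A product of tables on $a$ and $b$ items costs $O(Q^3ab)$ operations. Any two items are brought together in exactly one product, so all products cost $O(Q^3n^2)$. The remaining work is $O(Q^2|V|)$ per valley. The total is $2^{O(\alpha)}n^2$.

Once $v$ is fixed, so are the valleys and the set of infinite entries. After these entries are dropped, the procedure is a decomposable program that is correct throughout the box. The bound $S_\theta(n)=O(n^3)$, valid for all $\theta$, comes from (1). ∎

*Proof of Theorem 3(a).* Product (2) consists of $Q^2$ convolutions, one for each pair of residues of $r$ and $r+k_1$. Evaluate Step 2 along a balanced binary tree of products. With $B$-bit weights, valleys are nested at most $B+1$ deep. The products thus fall into $O(B\log n)$ rounds, each of total length $O(n)$.

Each level of nesting applies (3) at most $\log_2(Qn)$ times to any one layout. Over a common denominator, all entries therefore have $O(B\log n)$ bits. A sufficiently negative integer represents $-\infty$. Tracing back needs one linear scan per product. ∎

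## V. Hard Sources for θ > 1/2

Both of our constructions use the weight
$$y=(1-\theta)/\theta .$$
Joining a leaf of weight $y$ to a subtree of value $1$ gives a subtree of value $1$. Many trees can thus be made to tie, and small perturbations decide among them.

Consider a path with vertices $1,\dots,m$, a reward $p_t$ on vertex $t$, and a reward $q_t$ on edge $(t,t+1)$. A *selection* is a pair of zero-one vectors $X,Y$ with
$$X_1=X_m=1,\qquad Y_t\le\min(X_t,X_{t+1}),\qquad \sum_tY_t=K.$$
Its reward is $\sum p_tX_t+\sum q_tY_t$. We assume that $K<m$ and that $3m-2=2^h+K$ for an integer $h$. Form the sequence of $n=5m-4$ items
$$b_1,\ s,\ z_1,\ z_1',\ s,\ b_2,\ s,\ z_2,\ z_2',\ s,\ \dots,\ b_m .$$
The items marked $s$ are *spacers* and have weight $y$. The others are *main items*.

**Lemma 4.** *Given a bound $A$ on the absolute rewards, the main items can be given weights in $(0.8,1.2)$, depending affinely on the rewards, so that the optimal trees are exactly the trees that encode optimal selections. In a tree encoding $(X,Y)$, item $b_t$ has depth $h$ if $X_t=1$ and depth $h+2$ otherwise. For rational $\theta$ and integer rewards, the weights scale to integers with $O(\log(mA))$ bits.*

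*Proof.* Give main item $x$ the weight $1+\varepsilon(u(x)+\varepsilon'u'(x))$, where $u=2$ on the $b$-items and $u=1+\theta$ on the $z$-items. We optimize the three terms in turn.

*The unperturbed weights.* For a subtree $x$ containing a main item, let $\mathrm{val}^\circ(x)$ be its value after the spacers are deleted and their parents contracted. Since $\theta>1/2$, Kraft's equality gives $\mathrm{val}^\circ(x)\ge1$, with equality only when $x$ has one main item.

No two spacers are adjacent, so the sibling $x$ of a spacer contains a main item. Their parent has value $\theta\,\mathrm{val}(x)+1-\theta$. By induction, $\mathrm{val}\le\mathrm{val}^\circ$, with equality exactly when the sibling of every spacer contains a single main item. We then say that the spacer is *attached* to that item.

To maximize $\mathrm{val}^\circ$, consider $\theta^l-2(1-\theta)(2\theta)^h2^{-l}$. Its forward difference in $l$ has the sign of $h-l$, so it is largest exactly at $l=h$ and $l=h+1$. By Kraft's equality, the best contracted trees are those using only these two depths.

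An optimal unperturbed tree is therefore obtained by choosing $K$ disjoint pairs of consecutive main items and attaching each spacer to an adjacent main item. All such choices are possible. A main item has depth $h+\pi+j$, where $\pi\in\{0,1\}$ records whether it is paired and $j$ counts its spacers.

*The term $u$.* Write $[t]=(1-\theta^t)/(1-\theta)$. Among the trees above, we must minimize $\sum u\cdot[\pi+j]$. The sums of $j$ and of $\pi$ are constant, so we may instead charge each item
$$u\cdot[\pi+j]-(1+\theta)j-\theta(1+\theta)\pi .$$
The charges are as follows.

| Item | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $b$, unpaired | $0$ | $1-\theta$ | $0$ |
| $b$, paired | $(1-\theta)(2+\theta)$ | $1-\theta^2$ | $-\theta(1-\theta)$ |
| $z$, unpaired | $0$ | $0$ | impossible |
| $z$, paired | $1-\theta^2$ | $0$ | impossible |

A paired $b$-item with $j=2$ has taken the only spacer adjacent to its partner. The charges of that pair sum to $1-\theta$. Hence the total charge is zero when all of the following hold, and is at least $1-\theta$ otherwise:

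- no $b$-item is paired;
- every $b$-item has $j\in\{0,2\}$;
- every paired $z$-item has $j=1$.

Set $X_t=1$ when $b_t$ has no spacer, and $Y_t=1$ when $z_t,z_t'$ are paired. The choices of zero charge then correspond exactly to selections. This is the encoding in the statement.

*The term $u'$.* Let $u'(z_t)=u'(z_t')=\zeta_t$ and $u'(b_t)=\beta_t$. On a selection,
$$\sum u'\cdot[\pi+j]=\sum_t(1+\theta)\beta_t(1-X_t)+\sum_t\zeta_t(X_t+X_{t+1}+2\theta Y_t).$$
Take $\zeta_t=-q_t/(2\theta)$ and $\beta_t=(p_t+\zeta_{t-1}+\zeta_t)/(1+\theta)$, with $\zeta_0=\zeta_m=0$. The sum becomes a constant minus the reward.

*The scales.* Choose $\varepsilon'=\Theta(1/(mA))$ so that $3\varepsilon'\sum|u'|<1-\theta$ for all permitted rewards. There are finitely many trees, so every sufficiently small $\varepsilon$ then works.

For rational $\theta$ we can quantify this. All weights lie between two positive constants, so Lemma 2 bounds the depth of optimal trees, perturbed or not, by $O(\log n)$. The unperturbed values of trees of that depth have a common denominator $n^{O(1)}$. Thus some $\varepsilon=n^{-O(1)}$ suffices. ∎

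We next encode three arrays $a^1,a^2,a^3$, indexed by $0,\dots,K$, where $K$ is a multiple of $3$. Let $h$ be the least even integer for which $m=(2^h+K+2)/3$ is at least $3K+4$. Then $m$ is an integer and $m=O(K)$.

The path consists of three *segments*, each with vertices numbered $0,\dots,K$, followed by padding. The rewards are:

- $a^\nu_t-a^\nu_{t-1}$ on edge $(t-1,t)$ of segment $\nu$;
- $-2C$ on every other edge;
- $-C$ on vertices $1,\dots,K$ of each segment, and $0$ on every other vertex.

Here $C>2\sum_{\nu,t}|a^\nu_t-a^\nu_{t-1}|$.

Every selected edge costs $2C$ itself or $C$ at its right endpoint. The total of these costs equals $KC$ exactly when all selected edges lie in segments and every selected vertex of cost $C$ is the right endpoint of a selected edge. Otherwise it is at least $(K+1)C$. Hence an optimal selection takes prefixes of the three segments, and their lengths attain
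$$\max_{k_1+k_2+k_3=K}\ \bigl(a^1_{k_1}+a^2_{k_2}+a^3_{k_3}\bigr).\tag{4}$$
Every maximizer of (4) arises in this way.

*Proof of Theorem 3(b).* The problem MaxConv UpperBound asks whether three given arrays satisfy $a_i+b_j\le c_{i+j}$ wherever $c_{i+j}$ is defined. Pad $a$ and $b$ with zeros, and $c$ with large entries, so that the last index $K$ is a multiple of $3$. The answer is yes exactly when (4) is nonpositive for $a^1=a$, $a^2=b$ and $a^3_k=-c_{K-k}$. By Lemma 4, $\gamma$ is admissible for this problem.

Cygan, Mucha, Węgrzycki and Włodarczyk [11, Theorem 7] show that time $T(n)$ for MaxConv UpperBound gives time $O(T(\sqrt n)\,n\log n)$ for convolution, up to factors polynomial in the bit length. This is exponent $1+\gamma/2$. ∎

## VI. Hard Sources for θ ≤ 1/2

Now let $0<\theta\le1/2$. Fix integers $m\ge2$ and $d\ge1$. We build a source whose optimal trees choose three splitting points, each from $m$ candidates, with an interaction between every two of them.

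### A. Base weights

There are three kinds of item. *Separators* have weight $0$, which we make positive later. *Plain items* have weight $y$. *Peaks* have weight $H=(1-\theta-\theta^2)/\theta^2$.

A *block* is a peak with a possibly empty run of plain items on each side. Writing $y^{(t)}$ for a run of $t$ plain items, define
$$F=y^{(L)}Hy^{(L)},\qquad I_i=Hy^{(2d)},\qquad S_s=y^{(d)}Hy^{(d)},\qquad J_j=y^{(2d)}H .$$
The source is
$$F,\ I_1,\dots,I_m,\ F,\ S_1,\dots,S_m,\ F,\ J_1,\dots,J_m,\ F,$$
with a separator between consecutive blocks and at both ends. The $I$-, $S$- and $J$-blocks form three *groups*. Let $G$ be the set of items in these blocks, so that $|G|=3m(2d+1)$.

**Lemma 5.** *Under the base weights, every tree has value at most $1-\sum_{x\text{ a separator}}\theta^{l(x)}$.*

*Proof.* Write $l(x)$ for the depth of any node. Induction on the tree gives
$$\sum_{x\text{ a leaf}}\theta^{l(x)}+(1-2\theta)\sum_{x\text{ internal}}\theta^{l(x)}=1.\tag{5}$$
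Internal nodes correspond bijectively to gaps between consecutive items, each gap corresponding to the lowest common ancestor of its two items. Assign to each peak its two adjacent gaps. Assign to each plain item the adjacent gap facing away from the peak of its block. No gap is assigned twice.

For a plain item at depth $l$, we have $(y-1)\theta^l=(1-2\theta)\theta^{l-1}$. For a peak, $(H-1)\theta^l=(1-2\theta)(\theta^{l-1}+\theta^{l-2})$. The gaps assigned to an item are distinct proper ancestors of it, and $1-2\theta\ge0$. These excesses therefore total at most the second term of (5). ∎

### B. Canonical trees

We use two operations. *Peeling* makes a plain item at one end of an interval a child of the root. If the other child has value $a$, the root has value $1-\theta(1-a)$.

*Cutting* at a peak makes one side of the peak a child of the root, and makes the peak and the other side grandchildren. If the two sides have values $a$ and $a'$, the root has value $1-\theta(1-a)-\theta^2(1-a')$.

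Both operations preserve the property of having value at least $1-\theta^L$. An interval containing a block $F$ and its two separators has a tree with this property: cut at the peak of $F$, peel $L$ items on each side, and finish arbitrarily.

A *canonical tree* for $(i,s,j)$ is built as follows.

1. Cut at the peak of $I_i$, placing its right side at depth $1$.
2. Cut that side at the peak of $J_j$, placing the interval between the two peaks at depth $2$.
3. Peel the two end items of this interval, in either order. Do this $d$ times.
4. Cut what remains at the peak of $S_s$, placing its left side at depth $2d+3$ and its right side at depth $2d+4$.
5. Peel $d$ pairs of end items from the left side, and then $d$ pairs from the right side, each pair in either order.
6. Finish each of the four remaining intervals using its block $F$.

The base value of this tree is at least $1-\theta^L$. Steps 1–5 place every item of the three chosen blocks at depth at most $D=4d+4$. Each two of these blocks are linked by $d$ *pairs*.

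Number the three peaks and $3d$ pairs from $1$ to $R=3d+3$ in the order of their placement. This gives each $x\in G$ a *rank* $\rho(x)$, which does not depend on the other two blocks chosen. The depths used by each rank are the same in all canonical trees.

The *vector* $q\in\mathbb R^G$ of a canonical tree has $q(x)=\theta^{l(x)}$ on the three chosen blocks and is zero elsewhere. Let $\mathcal C$ be the set of these $m^32^{3d}$ vectors, and put
$$\Phi(\delta)=\max_{q\in\mathcal C}\,q\cdot\delta .$$

Set $\eta=\theta^D/16$ and $\xi=\eta^{R+1}/|G|$. For $\delta\in[-1,1]^G$, define
$$u(x)=\eta^{\rho(x)}+\xi\,\delta(x),$$
which lies in $[0,1]$.

**Lemma 6.** *For every $(i,s,j)$, the maximum over all trees of $\sum_{x\in I_i\cup S_s\cup J_j}u(x)\theta^{l(x)}$ is attained by a canonical tree for $(i,s,j)$.*

*Proof.* Say that a rank is *placed* if its items in these blocks have their canonical depths, in either order for a pair. We use two facts about a node at depth at least $e$.

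- An item interior to the node's interval has depth at least $e+2$. Equality forces the node to have depth $e$ and to be cut at that item, in one of two orientations.
- If the interval has more than two items, the sum of $\theta^{l}$ over its two ends is at most $\theta^{e+1}+\theta^{e+2}$. Equality forces the node to have depth $e$ and both ends to be peeled, leaving a node at depth $e+2$. Otherwise the sum is smaller by at least $(1-\theta)\theta^{e+2}$.

Apply these facts along Steps 1–5. After each cut, placing the next rank forces the canonical orientation of that cut. It follows that if $\rho$ is the first rank not placed, its sum of $\theta^l$ falls short of the canonical sum by at least $\theta^D/2$.

Compared with a canonical tree, this loses at least $\eta^\rho\theta^D/2=8\eta^{\rho+1}$. The later ranks regain at most $4\eta^{\rho+1}$, and the terms in $\delta$ regain at most $\xi|G|\le\eta^{\rho+1}$. So a maximizing tree places every rank, and it agrees on the three blocks with a canonical tree. ∎

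### C. The perturbed source

Let $\tau\in(0,1)$ be an accuracy parameter. Choose the least integer $E$ with $|G|\theta^E\le\xi\tau/2$, and set
$$Z=E+(4d+3)(\lceil\log_2m\rceil+1),\qquad \varepsilon=\theta^Z/(2|G|).$$
Choose the least integer $L$ with $\theta^L\le\varepsilon\xi\tau/2$. Then
$$L=O\bigl(d^2+d\log m+\log(1/\tau)\bigr),\qquad n=O(md+L).$$

Obtain $w_\delta$ from the base weights by adding $\varepsilon u(x)$ to each $x\in G$ and raising each separator to weight $\theta^L$. Let $W_0=1+\varepsilon\sum_x\eta^{\rho(x)}q(x)$, which is the same for all $q\in\mathcal C$.

**Lemma 7.** *For every $\delta\in[-1,1]^G$,*
$$\left|\frac{W(w_\delta)-W_0}{\varepsilon\xi}-\Phi(\delta)\right|\le\tau .$$

*Proof.* A best canonical tree has value at least $W_0+\varepsilon\xi\Phi(\delta)-\theta^L$, which gives the lower bound.

For the upper bound, first keep the separators at weight zero, and take an optimal tree. Its value is at least $1-\theta^L>1-\theta^Z/2$. The perturbation contributes at most $\varepsilon|G|=\theta^Z/2$. By Lemma 5, every separator has depth greater than $Z$.

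We claim that at most one block of each group has an item at depth at most $E$. Suppose two blocks of a group have such items. The items between those two are covered by subtrees hanging from their root paths. One of these subtrees contains a separator. Its root has depth at most $E$, it contains fewer than $m$ separators, and its runs of nonseparators have length at most $2d+1$.

Descend from this root, following the separators while only one child contains any. Each such step discards items from the first or last run, so there are at most $4d+2$ such steps in a row. When both children contain separators, move to one with at most half of them. This reaches a separator at depth at most $Z$, a contradiction.

Choose $(i,s,j)$ so that its blocks contain all items of $G$ at depth at most $E$. Lemmas 5 and 6 bound the value of the tree by $W_0+\varepsilon\xi\Phi(\delta)+\varepsilon|G|\theta^E$. By (5), raising the separators adds at most $\theta^L$ to the value of any tree. The two errors total at most $\varepsilon\xi\tau$. ∎

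*Proof of Theorem 4.* Give each block of the groups an integer reward, and each of its plain items an integer label $a(x)$. Let $\Psi(i,s,j)$ be the sum of the three block rewards and of $\max(a(x),a(x'))$ over the $3d$ pairs $\{x,x'\}$. We first show how to compute $\max\Psi$.

If the rank of a plain item $x$ uses depths $e$ and $e+1$, put $\delta(x)=\theta^{-e}a(x)/(1-\theta)$. The better order of a pair then contributes
$$\max(a(x),a(x'))+\frac{\theta}{1-\theta}\,(a(x)+a(x'))$$
to $q\cdot\delta$. For a peak of canonical depth $e$, choose $\delta$ so that $\theta^e\delta$ is the block's reward minus $\theta/(1-\theta)$ times the sum of its labels. Then $\Phi(\delta)=\max\Psi$.

Divide $\delta$ by an integer $\Delta\ge\max(1,\|\delta\|_\infty)$, and take $\tau=1/(4\Delta)$. By Lemma 7, the optimal value determines the integer $\max\Psi$. The weights scale to integers with $O(L)$ bits. The value of a given tree can be computed to the required accuracy by ignoring leaves below depth $O(L+\log n)$.

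For (a), add a large constant to all edge weights, and give loops and nonedges weight zero. Index the blocks of each group by the $k$-subsets of vertices, and take $d=N$. The reward of a block is the total edge weight inside its subset.

Between each two groups, index the $d$ pairs by the vertices. In the first group, the item for vertex $t$ is labeled $0$ if $t$ belongs to the block's subset, and with a sufficiently large constant otherwise. In the second, it is labeled with the total weight from $t$ to the block's subset. The sum of the maxima is a constant plus the weight between the two subsets.

Thus $\max\Psi$ reveals whether a $3k$-clique exists and, if so, its maximum weight. Here $n=O(N^{k+1})$ and $L=O(N^2+kN\log N)$, which gives the stated time.

For (b), label the items of Step 3 with the coordinates of the given vectors, one list in the $I$-blocks and the other in the $J$-blocks. Give each of these blocks minus its number of ones as reward. Set all other labels and rewards to zero. Then $\Psi$ is minus the inner product of the two chosen vectors. ∎

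## VII. Bounds on Dynamic Programs

It remains to prove the lower bounds in Theorem 2. Fix a decomposable program that computes $W$ on a box.

A *derivation* starts at the output and retains one argument of each maximum gate and all arguments of the other gates. Because summands use disjoint inputs, a derivation is a tree. It computes a linear form in $w$, which we call *produced*. The output of the program is the maximum of the produced forms. Hence every produced form is at most $W$ on the box, and at each point of the box one of them equals $W$.

An addition gate partitions the items into the input sets $P_1,P_2$ of its arguments and the remainder $P_3$.

**Lemma 8.** *(a) Mark at least two items that have positive coefficients in a produced form. Its derivation contains an addition gate at which each of $P_1,P_2,P_3$ holds at most half the marks.*

*(b) Let derivations of $\ell$ and $\ell'$ use the same addition gate. Let $\lambda$ and $\lambda'$ be the products of the constants on their paths from that gate to the output, and put $\kappa=\lambda/\lambda'$. For each $P\in\{P_1,P_2,P_1\cup P_2\}$, the two hybrids*
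$$\mu=\begin{cases}\kappa\ell'&\text{on }P\\ \ell&\text{off }P\end{cases}\qquad\qquad \mu'=\begin{cases}\ell/\kappa&\text{on }P\\ \ell'&\text{off }P\end{cases}$$
*are produced, and*
$$\mu+\kappa\mu'=\ell+\kappa\ell'.\tag{6}$$

*Proof.* For (a), take the deepest gate whose subderivation contains more than half the marks. For (b), exchange the subderivations at one or both arguments of the gate. By disjointness, the rest of each derivation uses no input from $P$. ∎

### A. The case θ > 1/2

Use the source that encodes (4), with $C=13$ and with each array having at most one nonzero entry, lying in $[0,1]$. By Lemma 4, all these sources lie in the interior of one box. Let $\bar w$ be the source for the zero arrays. Call a produced form *tight* if it equals $W$ at $\bar w$.

A linear form that touches $W$ from below at an interior point is a subgradient there. It is therefore a convex combination of the forms $\sum_i\theta^{l(i)}w(i)$ of the trees optimal at that point. For vertices $1,\dots,K$ of each segment, write the coefficient of the corresponding $b$-item as $\theta^{h+2}+(\theta^h-\theta^{h+2})X$. Every tight form then satisfies:

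$(*)$ The numbers $X$ lie in $[0,1]$, are nonincreasing along each segment, and sum to $K$.

Let $k=(k_1,k_2,k_3)$ be a triple of positive integers with sum $K$. Set $a^\nu_{k_\nu}=t$ for each $\nu$. A tree encoding $k$ is optimal for all $t\in[0,1]$, so $W$ is affine in $t$. Choose a produced form $\ell_k$ that equals $W$ at $t=1/2$. Since $\ell_k\le W$, it equals $W$ for all $t\in[0,1]$, and so it is tight. At $t=1/2$ the triple $k$ is the only maximizer of (4). The numbers $X$ of $\ell_k$ are therefore the indicators of the three prefixes.

Mark the last $b$-item of each prefix. Lemma 8(a) gives a gate with one mark in each part. Suppose $k$ and $k'$ receive the same gate and the same matching of segments to parts. Renumber the segments so that the marks of segment $\nu$ lie in $P_\nu$. By (6), all hybrids of $\ell_k$ and $\ell_{k'}$ are tight.

The earlier of the two marks in segment $1$ has coefficient $\theta^h$ in both forms. In the hybrids for $P_1$, its coefficients are $\kappa\theta^h$ and $\theta^h/\kappa$. Both are at most $\theta^h$ by $(*)$, so $\kappa=1$. Consequently, exchanging the coefficients of the two forms on any one of $P_1,P_2,P_3$ gives tight forms.

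Suppose $k_\nu<k_\nu'$. The form equal to $\ell_{k'}$ on $P_\nu$ and to $\ell_k$ elsewhere has $X=1$ at vertex $k_\nu'$ of segment $\nu$. By monotonicity, the items for vertices $k_\nu+1,\dots,k_\nu'$ all lie in $P_\nu$. The case $k_\nu>k_\nu'$ is symmetric.

Thus, for every $\nu$, the two indicators differ on segment $\nu$ only inside $P_\nu$. Exchanging on $P_\nu$ changes the sum of the $X$ by $k_\nu'-k_\nu$, which must be zero by $(*)$. Hence $k=k'$.

Each gate therefore receives at most six triples. There are at least $\binom{K-1}{2}/6$ gates, and $n=O(K)$. This proves $S_\theta(n)=\Omega(n^2)$. ∎

### B. The case θ ≤ 1/2

Use Section VI with $d=\lceil3\log_2m\rceil$ and $\tau=2^{-m}$, for large $m$. Then $n=O(m\log m)$ and $\theta^{-D}=m^{O(1)}$. All the sources $w_\delta$ lie in one box. We write $\approx$ and $\lesssim$ for relations that hold up to an additive error $m^{O(1)}\tau$.

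For a produced form $\ell$, write
$$\frac{\ell(w_\delta)-W_0}{\varepsilon\xi}=a_\ell+\sum_{x\in G}\ell_x\delta(x),$$
where $\ell_x$ is the coefficient of item $x$. By Lemma 7, this is at most $\Phi(\delta)+\tau$ on $[-1,1]^G$. In particular, $a_\ell\le\tau$. If $a_\ell\approx0$, we obtain two further properties.

(i) For $x,x'$ in the same block of a group, $\theta^D\ell_x\lesssim\ell_{x'}$. To see this, take $\delta(x)=\theta^D$, $\delta(x')=-1$, and $\delta=0$ elsewhere, so that $\Phi(\delta)\le0$.

(ii) The sum of $\ell_x$ over all items of a given rank is $\approx$ the corresponding sum for any $q\in\mathcal C$. To see this, take $\delta$ to be plus or minus the indicator of that rank.

*Each $q\in\mathcal C$ is nearly produced.* The vectors of $\mathcal C$ have equal Euclidean norm, and any two differ by at least $\theta^D$ in some coordinate. At $\delta=q/2$, the vector $q$ therefore beats every other vector of $\mathcal C$ by at least $\theta^{2D}/4$. It remains a maximizer when one coordinate of $\delta$ changes by $\pm\theta^{2D}/4$.

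Let $\ell^q$ be a produced form that equals $W$ at $w_{q/2}$. Applying Lemma 7 at these points gives $|\ell^q_x-q(x)|\le8\tau\theta^{-2D}$ for every $x\in G$. It then gives $a_{\ell^q}\approx0$.

Mark the $6d$ plain items of the three blocks of $q$, and assign $q$ to a gate given by Lemma 8(a). Consider two vectors $q,q'$ assigned to the same gate, named so that $\kappa\le1$. Let $P$ be $P_1$ or $P_2$. By (6) and $a_{\mu'}\le\tau$, the hybrid $\mu$ has $a_\mu\approx0$. So $\mu$ satisfies (i) and (ii), and on $G$,
$$\mu\approx\kappa q'\ \text{ on }P,\qquad \mu\approx q\ \text{ off }P.\tag{7}$$

We count the vectors assigned to one gate in two classes.

*Vectors for which the marks of each chosen block meet at least two parts.* Suppose two such vectors $q,q'$ choose different blocks in some group. For one of $P=P_1$ and $P=P_2$, the block of $q$ in that group has items $x\notin P$ and $x'\in P$. By (7), $\mu_x\approx q(x)\ge\theta^D$ and $\mu_{x'}\approx0$. This contradicts (i). All vectors in this class therefore share one triple, and there are at most $2^{3d}$ of them.

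*Vectors for which the $2d$ marks of some chosen block lie in one part.* That part holds at most $3d$ marks. At least $d$ of the block's $2d$ partners thus lie in other parts. So at least $d$ pairs are *separated*, meaning that they have exactly one item in $P_1$ or exactly one in $P_2$. The set of separated pairs depends only on the gate and the triple.

Let $q,q'$ have the same triple. For any pair with exactly one item $x$ in $P$, (ii) and (7) give $\kappa q'(x)\approx q(x)$. The ratio $q(x)/q'(x)$ belongs to $\{\theta,1,1/\theta\}$. Hence, if $q$ and $q'$ order one such pair in the same way, they order all such pairs in the same way. The separated pairs therefore have at most four order patterns. This class contains at most $4\cdot2^{2d}$ vectors for each triple.

Since $2^d\ge m^3$, a gate receives at most $2^{3d}+4m^32^{2d}\le5\cdot2^{3d}$ vectors. As $|\mathcal C|=m^32^{3d}$, there are at least $m^3/5$ gates. This proves $S_\theta(n)=\Omega(n^3/\log^3n)$ and completes the proof of Theorem 2. ∎

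## VIII. Related Work, Extensions, and Conclusion

The closest earlier results are those of Baer [1], [2]. Fujiwara and Jacobs [12] treat arbitrary depth costs in $O(n^4)$ time. Valiant's method [13] reduces interval recurrences such as (1) to matrix products, so the subcubic products of [9] also apply to it. That approach computes a value for every interval and cannot be subquadratic.

Several ingredients have precedents. Rotation inequalities and geometric growth along a root path are classical for expected length; see, for example, [14, Lemma A.1]. Klawe and Mumey [15] organize the linear problem by regions of weights of similar magnitude. Combining tables along a tree by convolution is familiar from tree sparsity [11]. The division of a clique into three parts is due to Nešetřil and Poljak [16], and was used for interval recurrences in [17]. Lemma 8 adapts the decomposition method for monotone circuits [18], [19] to programs with scalar multiplication.

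The results have limitations. The factor $2^{O(\alpha)}$ in Theorem 1 is large and has not been optimized. Theorem 2 concerns decomposable programs only, and Theorem 3(a) shows that other algorithms can do better. The two directions of Theorem 3 do not give equal exponents. The sources of Section VI use weights of superlogarithmic bit length, so the case of polynomially bounded weights with $\theta\le1/2$ remains open. It would also be interesting to know how quadratic size turns into cubic size as $\theta$ approaches $1/2$ with growing $n$.

In conclusion, the alphabetic siege problem has quadratic decomposable programs exactly for those $\theta\in(0,1)$ at which the order $1/\log_2(2\theta)$ of the associated Rényi entropy is positive and finite.
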